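# Monte Carlo Approximation of Noisy Interactive POMDPs in Time Nearly Linear in the Nesting Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a finitely nested interactive POMDP (I-POMDP) reasons about another agent, who reasons about it in turn, down to a depth $l$. The interactive particle filter represents this reasoning with $N$ particles inside every particle, $N^l$ in all. We show that this exponential growth can be removed when the nested beliefs arise from noisy observation of a mixing process, however long, followed by an arbitrary interaction. We obtain the guarantee of full nested sampling, that every level responds almost optimally to the level below at every history, at a cost of about $l\cdot N^{O(\log N)}$. After preprocessing, a decision reads only polynomially many (in $N$) of the agent's observations. Its cost depends on neither the depth nor the length of the history. No continuity or contraction of best responses is assumed. Noise is essential: without it, the problem is PSPACE-hard in one fixed finite environment. We also show that assigning fewer particles to deeper levels cannot by itself avoid exponential cost.

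## 1. Introduction

I-POMDPs (Gmytrasiewicz & Doshi, 2005) describe an agent that plans under uncertainty about both the physical state and the beliefs of other agents. Doshi and Gmytrasiewicz (2009) gave the first general approximation method for them. Its core is the *interactive particle filter* (I-PF), in which each particle carries a set of particles for the next level down.

Their method mitigates the curses of dimensionality and history, but leaves a third difficulty, which we call the *curse of nesting*. Every additional level multiplies the cost by the number of particles, $N$. They asked for a way to limit this growth and suggested using fewer particles at deeper levels. They also identified why the analysis is hard: a small error in a modeled agent's belief can change its action completely. The obvious alternative to sampling is to tabulate each level's policy over all observation histories. This is linear in $l$, but exponential in the length $t$ of the history.

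We show that in noisy environments neither exponential is necessary. Two agents privately observe a hidden Markov process whose transition and observation probabilities have bounded ratios. They then interact in an arbitrary I-POMDP of finite horizon. Let $N$ be the number of particles per level with which nested sampling makes every level an $\epsilon$-best response to the one below. Theorem 1 gives the same guarantee, with probability $1-\delta$, after preprocessing of cost

$$l\,\log^2(2l/\delta)\;N^{O(\log N)}.$$

Each decision then costs $N^{O(\log N)}$. The method uses only a simulator, and the state space may be continuous.

Three ideas are involved. First, noise makes an agent's values close to low-degree functions of its history, whatever the other agent does. A level can therefore be learned by regression. Second, each level naturally depends on more observations than the last, but discarding one interval of small influence per level keeps their number bounded forever. Third, regression fails on rare histories, but noise shrinks these sets doubly exponentially as they pass up the hierarchy. Sampling only the top $O(\log N)$ levels eliminates them entirely.

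Section 2 reviews earlier work and Section 3 defines the problem. Section 4 shows by example that two simpler remedies fail. Section 5 establishes the structure of nested beliefs under noise. Section 6 describes the algorithm, and Section 7 proves its error bound and cost. Section 8 shows what happens when the assumptions are dropped, and Section 9 concludes.

## 2. Related Work

Several methods reduce the practical cost of nested reasoning. Hoang and Low (2013) obtain cost linear in the depth by modeling the other agent as observing the state fully. Hula, Montague, and Dayan (2015) and Schwartz, Zhou, and Kurniawati (2022) use Monte Carlo tree search. Jha et al. (2024) train one neural proposal per level, from the bottom up, and theirs is the closest design to ours. To our knowledge, no earlier method with an accuracy guarantee is subexponential in both $l$ and $t$.

Nested Monte Carlo estimators are analyzed by Rainforth et al. (2018) and Syed and Wang (2023). Those results concern accuracy at a fixed depth and assume Lipschitz or smooth maps between levels, which best responses are not. Replacing inner simulations by regression goes back at least to Longstaff and Schwartz (2001). In game theory, Weinstein and Yildiz (2007) show that deep beliefs matter little when best responses contract. In general they can be decisive (Rubinstein, 1989). Our noise assumption is a form of the mixing condition used to prove stability of ordinary particle filters (Del Moral & Guionnet, 2001).

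Our tools come from the analysis of Boolean functions. Low-degree learning is due to Linial, Mansour, and Nisan (1993), and discarding variables of small influence to Friedgut (1998). We use Mossel's (2010) treatment of correlated product spaces. Chandrasekaran, Gaitonde, Moitra, and Vasilyan (2026) extend low-degree learning to graphical models, in part by transfer to product measures, as we also do. Our entropy inequality is related to the block factorization of Caputo and Parisi (2021), and its link to expansion of small sets goes back to Ahlswede and Gács (1976). Gopalan et al. (2016) used repeated hypercontractive shrinking of an error set to self-correct a function of low sensitivity. We adapt that argument to a hierarchy of policies.

## 3. Background: Finitely Nested I-POMDPs

### 3.1 Nested Beliefs

Agents $i$ and $j$ pass through two phases. In the *observation phase*, a hidden state evolves as $S_0,\dots,S_t$ in a standard Borel space. At each step $u\ge1$, each agent receives a private observation from an alphabet of at most $|\Omega|$ letters, where $|\Omega|\ge 2$. We write $X=(X_1,\dots,X_t)$ for the history of the agent under discussion and $Y$ for that of the other. Both agents know the joint law $P$. The law of $S_0$ is arbitrary.

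**Definition 1.** *The environment is $\Gamma$-noisy if for every $u$ there is a probability measure $\nu_u$ on states with the following property. Given $S_{u-1}=s$, the triple $(S_u,X_u,Y_u)$ has a density $\kappa_u(s,s',x,y)$ with respect to $\nu_u\times\text{uniform}\times\text{uniform}$, and $\sup\kappa_u\le\Gamma\inf\kappa_u$.*

We take $\Gamma\ge2$. Every irreducible aperiodic finite chain with positive joint observation probabilities qualifies, after a bounded number of consecutive steps are grouped together. Throughout, constants in $O(\cdot)$ depend only on $\Gamma$ and $|\Omega|$.

A history determines a nested belief of every depth. The level 0 belief $b_0(x)$ is the law of $S_t$ given $X=x$. The level $k$ belief $b_k(x)$ is the law of $(S_t,b_{k-1}(Y))$ given $X=x$. These are the beliefs produced by the I-POMDP belief update while both agents listen. The agent at level $k$ is $i$ if $l-k$ is even, and $j$ otherwise.

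The *interaction phase* starts in $S_t$ and lasts $H$ steps. Its transitions, observations and rewards depend on both agents' actions in an arbitrary way, and need not be noisy. Rewards are nonnegative, and each agent's total is at most 1. Both phases are available through simulators that draw one step from a given state. Simulator calls and arithmetic operations have unit cost.

### 3.2 Plans and Values

A *plan* is a policy tree for the interaction phase. A *policy* maps each history to a distribution over plans. We use the sequence form (Koller, Megiddo, & von Stengel, 1996). For an action set $A$, let $D\le(|A||\Omega|)^H$ be the number of sequences $(a_1,o_1,\dots,o_{h-1},a_h)$ with $h\le H$. A plan is identified with the vector $\sigma\in\{0,1\}^D$ marking the sequences consistent with it.

Given a state and a plan of the other agent, we draw a *payoff sample* $Z\in[0,1]^D$ as follows. For each sequence, simulate the actions $a_1,\dots,a_h$. Record the reward at step $h$ if the observations were $o_1,\dots,o_{h-1}$, and zero otherwise. Put

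$$Q^\pi(x)=\mathbb E[Z\mid X=x],$$

where the state is $S_t$ and the other's plan is drawn from $\pi(Y)$. The value of $\sigma$ against $\pi$ is then $\langle\sigma,Q^\pi(x)\rangle$. Its *regret* is the amount by which this falls short of the best value. Backward induction maximizes any linear function over plans in time $O(D)$.

We use two immediate facts.

- **(F1)** A plan maximizing $\langle\sigma,\widehat Q\rangle$ has regret at most $\|\widehat Q-Q^\pi(x)\|_1$.
- **(F2)** Suppose the other agent's plan is altered with probability at most $p$, given $X=x$. Then every value changes by at most $p$, and every regret by at most $2p$.

### 3.3 Approximate Solutions

A level 0 policy $\pi_0$ is given and can be sampled at unit cost. The usual convention, in which the lowest agent treats the other as noise, is recovered by letting $\pi_0$ be that noise and shifting the levels by one.

**Definition 2.** *Policies $\pi_0,\dots,\pi_l$ form an $\epsilon$-rational hierarchy if, for every $k\ge1$ and every history $x$ of positive probability, the expected regret of $\pi_k(x)$ against $\pi_{k-1}$ is at most $\epsilon$.*

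The exact I-POMDP solution is the 0-rational hierarchy that breaks ties uniformly. Definition 2 is analogous to $\epsilon$-rationalizability (Dekel, Fudenberg, & Morris, 2006).

It is also the guarantee that nested particles provide. Consider the idealized I-PF, which we call *nested sampling*. At level $k$ it draws $N$ independent pairs $(S_t,Y)$ given $x$, runs itself at level $k-1$ on each $Y$, and optimizes the average payoff sample. Each coordinate of this average has standard deviation at most $1/(2\sqrt N)$. By (F1), the resulting hierarchy is $D/(2\sqrt N)$-rational. It uses $N^l$ particles.

Closeness to the exact solution cannot be required in general (Section 8), but it follows when there are no near ties.

**Proposition 1.** *Suppose that in the exact solution, at every level $k\ge1$ and every history, one plan leads all others by at least $\Delta$. If $\epsilon\le\Delta^2/8$, then every $\epsilon$-rational hierarchy chooses that plan with probability at least $1-2\epsilon/\Delta$.*

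*Proof.* By induction, level $k-1$ deviates with probability at most $2\epsilon/\Delta\le\Delta/4$. By (F2), the exact plan at level $k$ still leads by $\Delta/2$. So level $k$ deviates with probability at most $2\epsilon/\Delta$. □

## 4. Examples: Fewer Particles and Shorter Memories

We first answer the question of whether deeper levels can simply be given fewer particles. The argument is the signal decay familiar from reconstruction on trees (Evans, Kenyon, Peres, & Schulman, 2000).

**Proposition 2.** *Let $0<\epsilon\le1/32$. There is a 3-noisy environment with $t=H=1$ in which nested sampling with $N_k$ particles at level $k$ yields the top policy of an $\epsilon$-rational hierarchy only if $\prod_{k=1}^lN_k\ge\frac12(8\epsilon)^{-l}$.*

*Proof.* The agents observe uniform signs with correlation $\lambda=\sqrt{8\epsilon}$. Each announces a sign and receives 1 if the announcements match. Level 0 announces its observation. Every exact level does the same, with lead $\lambda$.

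Let $v_kx$ be the mean announcement of nested sampling at level $k$ on observing $x$. That announcement is the majority of $N_k$ independent signs of mean $\lambda v_{k-1}x$. Hence $v_k$ is at most the total variation distance between the samples for $x=1$ and $x=-1$. The Hellinger bound on that distance gives

$$v_k^2\le1-(1-\lambda^2v_{k-1}^2)^{N_k}\le N_k\lambda^2v_{k-1}^2 .$$

Thus $v_l^2\le\lambda^{2l}\prod_kN_k$, while Proposition 1 requires $v_l\ge3/4$. □

A second remedy would be to keep only recent observations, since an ordinary filter forgets its past under Definition 1. Nested beliefs do not forget in this way.

Let $S_u\in\{\pm1\}$ and $W_u\in\{-1,0,1\}$, and put $\phi(z)=3z^2-2$. Draw $W_u=z$ with probability $(1+S_{u-1}\phi(z)/4)/3$. Then draw $S_u=s$ with probability $(1+sW_u/2)/2$. The agents take turns observing $W_u$, and otherwise see independent uniform letters. This environment is noisy.

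The sequence $W$ is Markov with transition probabilities $(1+z\phi(z')/8)/3$. By Bayes' rule, the agent who did not see $W_u$ assigns probability $p(W_{u-1})$ to the event $W_u=0$, where $p(a)=(4-a)/12$. Let $H=1$, and let action $a\in\{-1,0,1\}$ pay

$$1-\big(p(a)-\mathbf 1[\text{the other agent plays }0]\big)^2 .$$

If level 0 plays $W_t$, then by induction level $k<t$ plays $W_{t-k}$, with lead $1/144$. By Proposition 1, every sufficiently accurate hierarchy does so with high probability. Thus neither the depth nor the window of observations can be truncated. An algorithm must discover which observations matter at each level.

## 5. Decomposing the Nested Beliefs

We need a class of laws that is closed under cutting into pieces. A *$\Gamma$-chain* is a law of states and observations whose density, with respect to some product of probability measures, is proportional to

$$\prod_u\psi_u(s_{u-1},s_u,x_u,y_u),\qquad 1\le\psi_u\le\Gamma .$$

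The law $P$ is one. We write $V$ for all the states together with $Y$.

Two positive functions, or two laws, are *$\theta$-close* if their ratio lies in $[e^{-\theta},e^\theta]$. Marginalizing preserves closeness. Normalizing or conditioning at most doubles $\theta$.

### 5.1 Localization

Divide time into *blocks* of $w$ steps, numbered $1,2,\dots$ backward from $t$. We may assume that $w$ divides $t$, by prefixing steps that redraw $S_0$ and have one-letter alphabets. The variables of a block are its observations and its $w+1$ states.

For a set $J$ of integers, $J^{+r}$ denotes the integers within distance $r$ of $J$. When such a set is used as a set of blocks, integers that are not block numbers are ignored. Put $\theta_w=\Gamma^2(1-1/\Gamma)^{w-1}$.

Take the product of the factors $\psi_u$ in one block. Integrate out its interior states and its $Y$'s, and either fix or integrate out its $X$'s. The result is a function $M(s,s')$ of the two end states.

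**Proposition 3.** *$M(s,s')$ is $\theta_w$-close to a product $\alpha(s)\beta(s')$.*

*Proof.* Fix states $r,r'$. Let $\mu_s$ be the law of the next-to-last state when the ends are pinned to $s$ and $r'$. Then $M(s,s')/M(s,r')$ is the $\mu_s$-mean of a ratio of two values of the last factor. That ratio lies in $[1/\Gamma,\Gamma]$.

Each transition of the pinned chain dominates $1/\Gamma$ times a law that does not depend on the current state. So $\mu_s$ and $\mu_r$ differ in total variation by at most $(1-1/\Gamma)^{w-1}$. It follows that $M(s,s')/M(s,r')$ is $\theta_w$-close to $\beta(s')=M(r,s')/M(r,r')$. Take $\alpha(s)=M(s,r')$. □

To *cut* a block is to replace $M$ by $\alpha\beta$. Cutting $k$ blocks gives a law of the remaining variables that is $2k\theta_w$-close to the original. Under it, the pieces between the cuts are independent $\Gamma$-chains, because $\alpha$ and $\beta$ can be absorbed into the reference measures.

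For a set $U$ of blocks, let $P_U$ be the chain that starts from $S_0$ and runs only the steps in $U$, in order. Let $\mathbb E_U$ be its expectation. Simulating it takes $|U|w$ steps, however large $t$ is.

**Proposition 4 (Localization).** *If $U\supseteq J^{+1}$, the laws of the variables in $J$ under $P_U$ and $P$ are $8|J|\theta_w$-close. The same holds conditionally on any history $x$, of which $P_U$ uses the part $x_U$.*

*Proof.* In both chains, cut the at most $2|J|$ blocks adjacent to $J$ and outside it. The resulting laws on $J$ coincide. □

### 5.2 Expansion

**Proposition 5 (Expansion).** *There is $c=c(\Gamma)\in(0,1/4]$ such that the following hold in every $\Gamma$-chain, of any length.*

*(a) Every $g(V)$ of mean zero satisfies $\|\mathbb E[g\mid X]\|_2\le(1-c)\|g\|_2$.*

*(b) Let $N\ge1$, let $B$ be an event about $V$ with $P(B)\le N^{-4/c}$, and let $B'$ be an event about $X$ with $P(B\mid B')\ge1/N$. Then $P(B')\le P(B)^{1+c/2}$.*

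The proof is in Appendix A. Part (b) says that an agent suspects a rare event much more rarely than the event occurs.

### 5.3 Sparse Approximation

Let $\mathcal L(T,r)$ be the span of the functions of $x$ that each depend on at most $r$ blocks of $T$.

**Proposition 6 (Sparse approximation).** *Suppose $U=J^{+4}$ has at most $n$ blocks and $n\theta_w\le1$. Let $g\in[0,1]$ be a function of the states and $Y$'s in $J$, and let $F=\mathbb E_{J^{+1}}[g\mid X]$. For every integer $d\ge1$ there are weights $I_b\ge0$, $b\in J^{+2}$, with $\sum_bI_b\le6d$, such that for every $T\subseteq J^{+2}$,*

$$\min_{h\in\mathcal L(T^{+1},18d)}\mathbb E_U(F-h)^2=O\Big(e^{-2cd}+(n\theta_w)^2+\sum_{b\notin T}I_b\Big).$$

*Proof.* We use the Efron–Stein decomposition. A function $f$ of independent variables is an orthogonal sum of components $f_R$. The component $f_R$ depends only on the variables in $R$, and is orthogonal to every function that omits one of them.

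Work in $P_U$ and renumber its blocks consecutively. Blocks in $J^{+3}$ keep their neighbors. Put $\eta=e^{-cd}+n\theta_w$. By Proposition 4, $F$ is uniformly within $O(\eta)$ of $\mathbb E_U[g\mid X]$.

*Step 1: low degree outside a set of separators.* Let $G_1$ and $G_3$ consist of the blocks congruent to 1 and 3 modulo 4. Fix $G\in\{G_1,G_3\}$ and condition on $X_G$. Call the pieces that $G$ separates *rooms*. A room includes its end states and has at most three blocks.

Average $g$ over the interior variables of $G$. Given $X_G$, these depend on the rooms only through the end states. So the result $g'$ is a function of the rooms' $V$ variables.

Now cut $G$. This changes $\mathbb E_U[g'\mid X]$ by $O(\eta)$ and makes the rooms independent. Conditional expectation given $X$ becomes a tensor product of one operator per room. Each operator fixes constants and, by Proposition 5(a), contracts mean-zero functions by $1-c$. The components involving more than $d$ rooms therefore have total norm at most $e^{-cd}$.

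Doing this for every value of $X_G$ gives a function $h_G$ with $\mathbb E_U(F-h_G)^2=O(\eta^2)$. It is a sum of terms that each depend only on $X_G$ and at most $d$ rooms.

*Step 2: independent coordinates.* Cutting the even blocks shows that the odd blocks of $X$ are nearly independent. Now condition on those odd blocks and cut them. This shows that the even blocks of $X$ are nearly conditionally independent, each with a law depending only on its two neighbors. So the law of $X$ is $O(n\theta_w)$-close to a law $\widetilde P$ having both properties exactly. Squared norms under the two laws agree up to a constant factor.

Under $\widetilde P$ there are independent variables $\xi_b$ such that $X_b=\xi_b$ for odd $b$, and $X_b$ is a function of $(\xi_{b-1},\xi_b,\xi_{b+1})$ for even $b$. Here $X_b$ denotes the observations in block $b$. Decompose $F=\sum_RF_R$ in these variables. Since $F$ depends only on $X_{J^{+1}}$, only sets $R\subseteq J^{+2}$ occur.

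Each term of $h_G$ depends on at most $3d$ variables $\xi_b$ outside $G$. If $|R|>6d$, then $|R\setminus G_1|>3d$ or $|R\setminus G_3|>3d$. Consequently,

$$\sum_{|R|>6d}\|F_R\|^2\le\|F-h_{G_1}\|^2+\|F-h_{G_3}\|^2=O(\eta^2).$$

*Step 3: discarding coordinates.* Define

$$I_b=\sum_{R\ni b,\ |R|\le6d}\|F_R\|^2 .$$

Since $\|F\|\le1$, these weights sum to at most $6d$. Let $h'$ be the sum of the $F_R$ with $R\subseteq T$ and $|R|\le6d$. Then $\|F-h'\|^2\le O(\eta^2)+\sum_{b\notin T}I_b$.

The function $h=\widetilde{\mathbb E}[h'\mid X]$ is at least as close to $F$. Given $X$, the $\xi_b$ are independent, and the law of $\xi_b$ depends only on $X_{b-1},X_b,X_{b+1}$. So $h\in\mathcal L(T^{+1},18d)$. □

## 6. Nested Sampling with Fitted Lower Levels

### 6.1 Parameters

For $\epsilon\in(0,1]$, let $N=\lceil(2D/\epsilon)^2\rceil$. If necessary, raise $N$ to a sufficiently large constant depending on $\Gamma$ and $|\Omega|$. This affects only the constants in our bounds. Set

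$$\zeta=N^{-2-4/c},\qquad d=\lceil c^{-1}\ln(D/\zeta)\rceil,\qquad q=\lceil dD/\zeta\rceil,\qquad n=28q^2 .$$

Let $w$, and then $m$, be the least positive integers satisfying

$$nw\,\theta_w\le\zeta/D,\qquad N^{-(4/c)(1+c/2)^m}<(\Gamma|\Omega|)^{-nw}.\tag{1}$$

Then $q$ and $n$ are $N^{O(1)}$, while $d$, $w$ and $m$ are $O(\log N)$. None of these depends on $l$ or $t$. The levels up to $l_0=\max(l-m,0)$ will be fitted, and the rest sampled.

### 6.2 Description

The computed policy $\widehat\pi_k$ reads only a set $U_k$ of blocks. For $k\le l_0$, this set is a union of possibly overlapping integer intervals, called *tiles*. At each level all tiles grow slightly and one is discarded. One tile containing block 1 is *protected* from being discarded, because payoffs depend on $S_t$. Fig. 1 gives the procedure.

---

**Function** FITLEVELS

1. Start with $2q$ copies of the tile $U_0=\{1,\dots,6q\}$, and set $\widehat\pi_0=\pi_0$.
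2. **For** $k=1,\dots,l_0$:
   - (a) Generate examples $(X,Z)$ by simulating $P_U$ with $U=U_{k-1}^{+4}$, drawing the other's plan from $\widehat\pi_{k-1}(Y)$, and drawing a payoff sample.
   - (b) Extend every tile by 3 at each end.
   - (c) For each unprotected tile $\tau$, let $T_\tau$ be the union of the others. Fit each coordinate of $Z$ by least squares in $\mathcal L(T_\tau,18d)$, truncated to $[0,1]$. Repeat $\lceil\log_2(2l/\delta)\rceil$ times on fresh examples.
   - (d) Let $\widehat Q_k$ be the fit with least squared loss on fresh validation examples. Discard its tile $\tau$ and set $U_k=T_\tau$.
   - (e) Let $\widehat\pi_k(x)$ be a plan maximizing $\langle\sigma,\widehat Q_k(x)\rangle$.
   - (f) If only $q$ tiles remain, split each in half. Protect one half containing block 1.

---

Figure 1: Fitting the lower levels. Sample sizes are given in Section 7.1.

The tiles return to their original number and size every $q$ levels. Indeed, $2q$ tiles of length $6q$ become $q$ tiles of length $12q$, which are then split. Hence $U_k^{+r}$ has at most $n$ blocks for all $k\le l_0$ and $r\le q$. In particular this holds for $r\le m+4$. The tiles can nevertheless travel arbitrarily far into the past, as the second example of Section 4 requires.

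For $k>l_0$, put $U_k=U_{k-1}^{+1}$ and let $\widehat\pi_k(x)$ be the law of the output of Fig. 2.

---

**Function** ACT$(k,x)$ **returns** a plan

1. **If** $k\le l_0$, **return** a draw from $\widehat\pi_k(x)$.
2. **Repeat** $N$ times, independently:
   - (a) Go through the steps of $P_{U_k}$ in order. At each, simulate that step and the next $w$ (fewer near the end) until the agent's own simulated observations agree with $x$. Keep only the first simulated step. At the very first step, redraw $S_0$ in each attempt.
   - (b) Let $s$ be the final state and $y$ the other's observations. Draw a payoff sample from $s$ against the plan ACT$(k-1,y)$.
3. **Return** a plan maximizing the average payoff sample.

---

Figure 2: Sampling the top levels.

## 7. Error Bounds and Computational Savings

**Theorem 1.** *Let the environment be $\Gamma$-noisy, let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put $N=\lceil(2D/\epsilon)^2\rceil$. Suppose $\pi_0$ reads only the last $N$ observations. For all $l,t\ge1$:*

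*(i) With probability at least $1-\delta$ over FITLEVELS, the policy $\widehat\pi_l$ is, at every history, the top policy of an $\epsilon$-rational hierarchy.*

*(ii) FITLEVELS takes time $l\log^2(2l/\delta)\,N^{O(\log N)}$.*

*(iii) For every $x$, ACT$(l,x)$ takes expected time $N^{O(\log N)}$. It reads $N^{O(1)}$ observations, at positions that do not depend on $x$.*

### 7.1 Error Bounds

We first bound the regret of each computed level outside a small set of histories. We then repair the hierarchy on those sets, and show that the repairs never reach level $l$. Write $Q_k=Q^{\widehat\pi_{k-1}}$.

**The fitted levels.** We use Theorem 11.3 of Györfi, Kohler, Krzyżak, and Walk (2002). Take $M$ independent, identically distributed examples with responses in $[0,1]$ and regression function $f$. The truncated least squares fit $\widehat f$ in a linear space $\mathcal L$ of dimension at most $K$ satisfies

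$$\mathbb E\|\widehat f-f\|_2^2\le C\,\frac{K(1+\ln M)}{M}+8\inf_{h\in\mathcal L}\|h-f\|_2^2,\tag{2}$$

where $C$ is absolute. We take $K=(n|\Omega|^w)^{18d}$ and $M=\lceil(KD/\zeta)^2\rceil$. The first term is then $O(\zeta/D)$.

Fix $1\le k\le l_0$ and condition on the earlier levels. Let $J=U_{k-1}$, $U=J^{+4}$ and $F_k=\mathbb E_{J^{+1}}[Z\mid X]$. By Proposition 4 and (1), both $Q_k$ and the regression function $\mathbb E_U[Z\mid X]$ are within $O(\zeta/D)$ of $F_k$, in every coordinate and at every history.

Apply Proposition 6 to each coordinate and add the weights. The total is at most $6dD$. For the tiles as they stand before step 2(b), the sets

$$\tau^{+2}\setminus\bigcup_{\tau'\ne\tau}(\tau')^{+2}$$

are disjoint. At least $q$ tiles are unprotected, so for one of them this set has weight at most $6dD/q\le6\zeta$. Take $T=\bigcup_{\tau'\ne\tau}(\tau')^{+2}$, so that $T^{+1}=T_\tau$. Proposition 6 and (2) show that each fit for this tile has expected squared error $O(\zeta)$, summed over the coordinates.

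By Markov's inequality, some repetition has error $O(\zeta)$, except with probability $\delta/(2l)$. The expected validation loss of a fit equals its squared error plus a constant common to all fits, and losses lie in $[0,D]$. By Hoeffding's inequality, $O(D^2\zeta^{-2}\log(ql/\delta))$ validation examples estimate all the losses within $\zeta$, except with probability $\delta/(2l)$. Hence, with probability at least $1-\delta$,

$$\mathbb E_U\|\widehat Q_k-F_k\|_2^2=O(\zeta)\qquad\text{for all }1\le k\le l_0 .$$

We assume this event from now on. Define the exceptional set

$$E_k=\{x:\|\widehat Q_k(x)-F_k(x)\|_2>N^{-1/2}\}.$$

It is determined by the blocks $U_{k-1}^{+3}$. Markov's inequality and Proposition 4 give $P(E_k)=O(N\zeta)\le N^{-4/c}$. By (F1),

$$\text{the regret of }\widehat\pi_k(x)\text{ against }\widehat\pi_{k-1}\text{ is at most }D/\sqrt N+O(\zeta)\text{ for }x\notin E_k.\tag{3}$$

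**The sampled levels.** Let $k>l_0$, and consider a step $u$ of the sampler in Fig. 2 with at least $w$ steps after it. Under $P_{U_k}$, given $x$ and the earlier steps, the density of step $u$ is proportional to

$$\kappa_u\cdot\int M(s_u,s')\,\rho(ds').$$

Here $M$ is the kernel of the next $w$ steps with their $X$'s fixed, and the measure $\rho$ accounts for the later observations. The sampler uses the same expression with another $\rho$. By Proposition 3, the two normalized laws are $4\theta_w$-close. The remaining steps are sampled exactly.

There are at most $nw$ steps, so a particle's law is $(4\zeta/D)$-close to $P_{U_k}(\cdot\mid x)$. By Proposition 4, each coordinate of a payoff sample has mean within $O(\zeta/D)$ of that of $Q_k(x)$. By (F1), the expected regret is at most $D/(2\sqrt N)+O(\zeta)$. Thus (3) holds with $E_k=\emptyset$.

**Propagation of exceptional sets.** Let $B$ be a set of the other agent's histories, determined by a set $J$ of at most $n$ blocks. Define

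$$\Phi(B)=\{x:P(Y\in B\mid X_{J^{+1}}=x_{J^{+1}})>1/N\}.$$

This set is determined by $J^{+1}$. By Proposition 4, $P(Y\in B\mid X=x)$ is $8n\theta_w$-close to a function of $x_{J^{+1}}$. Therefore

$$P(Y\in B\mid X=x)\le2/N\qquad\text{for }x\notin\Phi(B).\tag{4}$$

Let $B_0^h=\emptyset$ for all $h$. For $k\ge1$, put $B_k^0=E_k$ and $B_k^h=\Phi(B_{k-1}^{h-1})$ for $1\le h\le m$. Thus $B_k^h$ holds the histories at level $k$ that are affected by the errors made $h$ levels below. Repeated use of Proposition 5(b) gives

$$P(B_k^h)\le N^{-(4/c)(1+c/2)^h}.$$

If $B_k^m$ is nonempty, it is determined by $U_{k-m-1}^{+(m+3)}$, and hence by at most $nw$ observations. Under Definition 1, each observation takes each value with conditional probability at least $1/(\Gamma|\Omega|)$. A nonempty $B_k^m$ would thus have probability at least $(\Gamma|\Omega|)^{-nw}$, contradicting (1). So $B_k^m$ is empty for every $k$.

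**Repairing the hierarchy.** Put $B_k=\bigcup_{h<m}B_k^h$. Starting from $\pi_0$, define $\pi_k$ to equal $\widehat\pi_k$ outside $B_k$, and to be an exact best response to $\pi_{k-1}$ on $B_k$.

On $B_k$ the regret is zero. If $x\notin B_k$, then $x\notin B_k^{h+1}=\Phi(B_{k-1}^h)$ for every $h<m$. The case $h=m-1$ holds because $B_k^m$ is empty. By (4), $P(Y\in B_{k-1}\mid X=x)\le2m/N$. Combining (3) with (F2), the regret of $\pi_k(x)$ against $\pi_{k-1}$ is at most

$$\frac D{\sqrt N}+O(\zeta)+\frac{4m}N\le\frac{2D}{\sqrt N}\le\epsilon .$$

So $\pi_0,\dots,\pi_l$ is $\epsilon$-rational. Finally, none of the top $m$ levels has an exceptional set. Hence $B_l$ is empty and $\pi_l=\widehat\pi_l$. This proves (i).

### 7.2 Computational Savings

The regression dimension and sample size are both $N^{O(\log N)}$. Evaluating a fitted policy takes time $N^{O(\log N)}$ and makes no call to a lower level. Each level performs $O(q\log(2l/\delta))$ fits and validates them on $N^{O(1)}\log(2l/\delta)$ examples. This proves (ii).

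Each attempt in step 2(a) of Fig. 2 succeeds with probability at least $(\Gamma|\Omega|)^{-w-1}=N^{-O(1)}$. The recursion has branching factor $N$ and depth at most $m=O(\log N)$. It reads only the at most $nw$ observations in $U_l$. This proves (iii). □

Two special cases extend the theorem to unbounded interactions. With a fixed discount factor and normalized rewards, the interaction can be truncated at $H=O(\log(1/\epsilon))$. The cost is then nearly linear in $l$ and quasi-polynomial in $1/\epsilon$. If actions affect only rewards, an interaction of any length splits into one problem with $H=1$ per stage. The cost per stage then does not grow with time.

## 8. Limits of the Approach

### 8.1 Environments without Noise

**Proposition 7.** *There are a constant $\epsilon_0>0$ and a fixed finite environment, with $H=1$, two actions and a constant level 0 policy, for which the following holds. If a randomized algorithm polynomial in $l$ and $t$ achieves conclusion (i) of Theorem 1 with $\epsilon=\epsilon_0$ and $\delta=1/10$, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

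*Proof.* Take a one-tape alternating machine that decides a PSPACE-complete language in polynomial time (Chandra, Kozen, & Stockmeyer, 1981). Normalize it so that the two players alternate strictly, the initial configuration has a move, and a player with no move loses.

Write configurations as words of length $t-1$. A finite automaton reading two words in parallel recognizes whether either is a successor of the other. Each word has at most a constant number $b$ of successors and predecessors together.

For $t-1$ steps, the agents observe independent uniform letters while the hidden state runs this automaton. At the last step, both observe a flag saying whether one word is a successor of the other. Given its own word and a raised flag, an agent believes the other's word to be uniform among at most $b$ neighbors.

Action 0 pays $\Delta=1/(2b)$. Action 1 pays 1 if the other's word is a successor of one's own and the other plays 0. Otherwise it pays nothing. Level 0 plays 0.

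By induction, every exact level is deterministic, and action 1 is worth either 0 or at least $1/b$. So the best action always leads by at least $\Delta$. With the flag raised, level $k$ plays 1 exactly when level $k-1$ plays 0 at some successor. This is backward induction on the machine's game. Once $l$ reaches the running time, the action at the initial configuration decides the input.

Take $\epsilon_0=\Delta^2/8$. By Proposition 1, the algorithm returns that action with error probability at most $1/10+\Delta/4<1/3$. □

Now mix every step of this environment with any fixed positive amount of the uniform distribution on states and observations. It becomes $\Gamma$-noisy, and Theorem 1 applies. An arbitrarily small constant amount of noise thus takes the problem from PSPACE-hard to nearly linear time.

### 8.2 Exact Solutions and Signaling

Definition 2 cannot be replaced by small regret against the exact lower levels. Suppose the level 1 agent has one action paying nothing, and another paying 1 with probability $p$. It randomizes uniformly if $p=0$, and takes the second action if $p>0$. Let the level 2 agent choose between a sure $3/4$ and a bet paying 1 on the second action. A bounded number of simulator calls cannot distinguish $p=0$ from a sufficiently small $p$. The loss is therefore nearly $1/8$ or more in one of the two cases. This is the obstacle described by Doshi and Gmytrasiewicz (2009).

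Nor is the theorem likely to survive if informative actions are allowed during the long phase. Let a level 0 agent observe $r$ fair coins and then repeatedly play the value of a Boolean formula on them. Let the other agent see each play flipped with probability $1/3$. After seeing $3r$ ones, it assigns the value 1 a probability of at least $4/5$ if the formula is satisfiable, and zero otherwise. If it is paid for predicting the next play, it decides satisfiability. Extending Theorem 1 to this setting would put NP in randomized quasi-polynomial time.

## 9. Discussion

When beliefs come from noisy observation, the costs of successive levels of reasoning add instead of multiplying. Deep levels still matter, as Section 4 shows. The saving arises because each level can be summarized by a bounded number of observations, and because the errors of a summary vanish after a bounded number of further levels.

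The result concerns how the cost scales, and we have not tested the method experimentally. Our constant $c$ is exponentially small in a polynomial of $\Gamma$, so the proved exponents are far too large for direct use. The dependence on the horizon $H$ remains at least exponential. We also assume that both agents know the same observation model, and Definition 1 excludes hidden quantities that never change. The main questions left open are whether the cost per level can be made polynomial in $N$, and whether the agents may hold different models of the environment.

## Appendix A. Proof of Proposition 5

Let $P$ be a $\Gamma$-chain, and let $\mu$ be a law with finite relative entropy $\mathcal K=\mathrm{KL}(\mu\|P)$. For a collection $W$ of variables, let $\mathcal K_W$ be the relative entropy of the two marginals on $W$. We prove that

$$\mathcal K_X+\mathcal K_V\le(2-c)\,\mathcal K.\tag{5}$$

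Choose $L$ with $e^{4\theta_L}\le9/8$, and set $\Lambda=\Gamma^{2L}$ and $c=1/(4\Lambda)$. Let $C_r=S_{rL}$. Let $W_0$ and $W_1$ consist of the $C_r$ with $r$ even and odd, respectively.

**Step 1: $\mathcal K_{W_0}+\mathcal K_{W_1}\le\frac32\mathcal K$.** Under $P$, the $C_r$ form a Markov chain. By Proposition 3, its transition laws $P_r(z,\cdot)$ for different $z$ are $4\theta_L$-close to one another. Let $k_r$ be the expected relative entropy of $C_r$ given $C_0,\dots,C_{r-1}$. The chain rule gives $\sum_rk_r\le\mathcal K$.

Fix $r\ge1$ and condition on $C_0,\dots,C_{r-2}$. Let $\mu',P'$ be the conditional laws of $C_{r-1}$, and let $\mu'',P''$ be those of $C_r$. Let $a$ and $b$ be the conditional versions of $k_{r-1}$ and $k_r$. Put $\lambda=\mu'P_r$ and $f=d\lambda/dP''-1$.

Convexity gives $\mathrm{KL}(\mu''\|\lambda)\le b$, and data processing gives $\mathrm{KL}(\mu''\|P'')\le a+b$. By Pinsker's inequality,

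$$|f|=\left|\int\Big(\frac{dP_r(z,\cdot)}{dP''}-1\Big)(\mu'-P')(dz)\right|\le\frac{\sqrt{2a}}8 .$$

Since $\int f\,dP''=0$, a second use of Pinsker's inequality gives

$$\mathrm{KL}(\mu''\|P'')=\mathrm{KL}(\mu''\|\lambda)+\int\ln(1+f)\,d\mu''\le b+\int f\,d(\mu''-P'')\le b+\frac{a+b}4 .$$

Expand $\mathcal K_{W_0}$ and $\mathcal K_{W_1}$ by the chain rule. The term for $C_0$ is $k_0$. By convexity and the Markov property of $P$, the term for $C_r$ is at most the expectation of $\mathrm{KL}(\mu''\|P'')$. That expectation is at most $k_r+(k_{r-1}+k_r)/4$. Summing over $r$ proves the claim.

**Step 2: short segments.** Suppose a law of $(X,V)$ has a density, with respect to a product of a law of $X$ and a law of $V$, whose values are within a factor $\Lambda$ of each other. We claim that

$$\mathcal K\le\Lambda\big[(\mathcal K-\mathcal K_X)+(\mathcal K-\mathcal K_V)\big].\tag{6}$$

With $f=d\mu/dP$, the quantities $\mathcal K$, $\mathcal K-\mathcal K_X$ and $\mathcal K-\mathcal K_V$ are the infima of

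$$\int\big(f\ln(f/h)-f+h\big)\,dP$$

over positive $h$ that are constant, functions of $X$, and functions of $V$, respectively. Under a product measure, the first infimum is at most the sum of the other two, by subadditivity of entropy. The integrand is nonnegative, so the change of measure costs at most a factor $\Lambda$. This is the comparison argument of Holley and Stroock (1987).

**Step 3: joining the segments.** Inequality (6) can be written as $\mathcal K_X+\mathcal K_V\le(2-1/\Lambda)\mathcal K$. In this form it passes to products of independent segments. To see this, expand $\mathcal K_X$ and $\mathcal K_V$ by the chain rule. Enlarge each conditioning to all variables of the earlier segments, which can only increase each term. Then apply the inequality one segment at a time.

Let $W\in\{W_0,W_1\}$. Given $W$, the chain splits into independent segments of at most $2L$ steps, each satisfying the hypothesis of Step 2. Apply (6) conditionally and average over $W$. Since $W$ is part of $V$,

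$$\mathcal K-\mathcal K_W\le\Lambda\,(2\mathcal K-\mathcal K_{X,W}-\mathcal K_V)\le\Lambda\,(2\mathcal K-\mathcal K_X-\mathcal K_V).$$

Add the two cases. By Step 1, the left sides total at least $\mathcal K/2$. This proves (5).

**Part (a).** Let $f(X)$ and $g(V)$ be bounded, with mean zero, variance one and correlation $r\ge0$. Take $d\mu/dP=1+s(f+g)$ and let $s\to0$. Then $\mathcal K=s^2(1+r)+O(s^3)$. Both $\mathcal K_X$ and $\mathcal K_V$ are at least $s^2(1+r)^2/2+O(s^3)$. So (5) gives $r\le1-c$. Bounded functions are dense in $L^2$, and (a) follows.

**Part (b).** Take $\mu=P(\cdot\mid B\cap B')$. Then $\mathcal K=-\ln P(B\cap B')$, while $\mathcal K_X\ge-\ln P(B')$ and $\mathcal K_V\ge-\ln P(B)$. By (5),

$$P(B\cap B')^{2-c}\le P(B)\,P(B').$$

Since $P(B\cap B')\ge P(B')/N$, we obtain $P(B')^{1-c}\le N^2P(B)\le P(B)^{1-c/2}$. Finally, $(1-c/2)/(1-c)\ge1+c/2$. □
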